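# Typical Number of Frequent Patterns in Random Databases

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lhote, Rioult and Soulet computed the *average* number of frequent patterns of a random database, for a fixed frequency threshold and for a proportional one. We determine the law of the number itself, up to a factor $1+o(1)$. The database has $n$ objects, $m$ attributes and independent entries of fixed density $p$, with $m$ and $n$ polynomially related. The threshold $\gamma$ is arbitrary, provided that the average tends to infinity. We find a sharp transition at an explicit value $\gamma_c=\log_{1/p}m-2\log_{1/p}\ln n+O(1)$. Above it, the number of frequent patterns is equivalent to its average. Below it, the number is negligible compared with its average, and we give its limit laws. In particular, for a fixed threshold, the known average exceeds the count in almost every database by an exponential factor. We also describe the critical window, give the exact range of validity of the fixed-threshold formula, and prove that the proportion of closed patterns among the frequent ones is $\exp(-mp^\gamma)+o(1)$ in probability. For $\gamma\ge2$, the results extend to uniform attribute/value databases.

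**Keywords:** data mining, frequent and closed patterns, limit laws, phase transition

## 1 Introduction

A database describes objects by means of attributes, and a *pattern* is a set of attributes. A pattern is *frequent* when at least $\gamma$ objects contain it. Many data mining processes start by listing the frequent patterns, or only the *closed* ones, which cannot be extended without losing an object. The length of the list is a lower bound on the cost of any algorithm that produces it.

Lhote, Rioult and Soulet (2005a) studied this length for $n$ objects, $m$ attributes and independent entries of fixed density $p$, with $m$ and $n$ polynomially related. For a fixed $\gamma$, they proved that the average number of frequent patterns is equivalent to
$$\binom n\gamma(1+p^\gamma)^m. \tag{1}$$
They also proved that the average is polynomial in $m$ for a proportional threshold, and that closed and frequent patterns have equivalent averages when $\gamma>(1+\epsilon)\log_{1/p}m$. Other thresholds were left as an open problem.

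An average may be carried by very rare databases, and this happens for (1). With $p=1/2$ and $\gamma=1$, the formula gives $n\,(1.5)^m$, whereas almost every database has $(\sqrt2)^{m+o(m)}$ frequent patterns. We therefore ask for which thresholds the average describes a typical database, and what replaces it for the others.

We answer both questions in the same model, for every threshold whose average tends to infinity. For high thresholds, the number of frequent patterns is equivalent to its average. For low thresholds, it is equivalent to an explicit weighted sum of independent Poisson variables. This gives a necessary and sufficient condition for the average to be typical, and the limit laws when it is not. We also obtain necessary and sufficient conditions for (1) and for the equivalence of closed and frequent patterns.

Section 2 contains the definitions and discusses earlier work. Section 3 states the results, and Section 4 extends them to multi-valued attributes. Open problems and a conclusion follow in Sections 5 and 6. The proofs are in Appendices A and B.

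## 2 Preliminaries

### 2.1 Notations

A database is a boolean matrix $(\chi_{i,j})$ with $n$ rows, the objects, and $m$ columns, the attributes. The *support* of a pattern $A$ is the set of rows $i$ such that $\chi_{i,j}=1$ for all $j\in A$. Its size is the *frequency* $f(A)$.

**Definition 1 (frequent pattern).** *A pattern $A$ is $\gamma$-frequent if $f(A)\ge\gamma$.*

**Definition 2 (frequent closed pattern).** *A $\gamma$-frequent pattern is $\gamma$-closed if no strictly larger pattern has the same support.*

We write $X$ and $Y$ for the numbers of nonempty $\gamma$-frequent and $\gamma$-closed patterns. Their averages are $F=\mathbb EX$ and $C=\mathbb EY$.

We put $q=1/p$. The symbol $\log$ is the logarithm in base $q$, $\ln$ is the natural logarithm, and $\Phi$ is the standard normal distribution function. An event holds *with high probability* if its probability tends to $1$.

### 2.2 Pattern mining

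Frequent patterns can be generated from either side of the matrix. Level-wise algorithms such as A-PRIORI (Agrawal & Srikant, 1994) work on the columns and examine patterns by increasing size.

One can also work on the rows. For a set $S$ of rows, let $N(S)$ be the number of attributes common to all of them. A pattern is frequent exactly when it is common to some $\gamma$ rows. Counting the pairs (pattern, set of $\gamma$ rows containing it) gives
$$X\le Z:=\sum_{|S|=\gamma}2^{N(S)}=\sum_A\binom{f(A)}\gamma. \tag{2}$$
Our analysis uses the columns for high thresholds and the rows for low ones.

### 2.3 Related work

The average analysis of Lhote, Rioult and Soulet (2005a) was extended to Markovian databases by the same authors (2005b), and to general sources and several kinds of threshold by Lhote (2010). Emilion and Lévy (2009) gave exact formulae for the mean and variance of the number of closed frequent patterns. Kirsch et al. (2012) proved a Poisson approximation for the number of patterns of one given size with a sufficiently high frequency.

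The closest recent work is that of Bodini (2026). It gives an equivalent of the average number of closed patterns for fixed $\gamma$, which settles the first open problem of Lhote, Rioult and Soulet. It also proves that the total number of closed patterns is concentrated around its mean. We show that frequent patterns behave differently at fixed $\gamma$, and we follow them through the whole range of thresholds.

A sum such as $Z$, but with independent terms, is a version of the random energy model of Derrida (1981). The transition and the limit laws of such sums are known (Bovier, Kurkova & Löwe, 2002; Cranston & Molchanov, 2005). The lattice case is due to Kabluchko (2009). The form of our limit laws and the idea of truncating the largest terms come from this literature. Here the terms are dependent, since all $\binom n\gamma$ of them are built from the same $n$ rows, and they count overlapping families of patterns.

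The analogue of $\max_SN(S)$ in a random graph has a Gumbel limit. This was proved by Rodionov and Zhukovskii (2018) for sets of fixed size, and by Isaev et al. (2021) for sizes $o(\ln n/\ln\ln n)$. From the first of these papers we borrow the idea of discarding the sets that have a subset with too many common neighbours. The transition studied here occurs at sizes of order $\ln n$.

## 3 Results with the transactional framework

### 3.1 Hypotheses

All limits are taken as $n\to\infty$, with $m=m(n)$ and $\gamma=\gamma(n)$. The following hypotheses are assumed in every theorem.

**Hypothesis 1 (dimensions).** *The density $p\in(0,1)$ is fixed, and $\ln m/\ln n$ stays between two positive constants.*

**Hypothesis 2 (threshold).** *The integer $\gamma\in[1,n]$ is such that $F\to\infty$.*

The second hypothesis holds whenever $\gamma\le pn$, because each attribute is then frequent with probability at least $1/2$.

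### 3.2 Probabilistic model

The entries $\chi_{i,j}$ are independent Bernoulli variables of parameter $p$. We set
$$a=p^\gamma,\qquad \lambda=ma,\qquad M=\binom n\gamma,\qquad H=\ln M.$$
For a set $S$ of $\gamma$ rows, $N(S)$ has the law $\mathrm{Bin}(m,a)$, of mean $\lambda$. The threshold is called **low** if $\lambda\ge\frac98\log n$, and **high** otherwise. The constant $9/8$ only separates two methods of proof. Any sequence of thresholds splits into a high subsequence and a low one.

Define
$$\mu_k=M\binom mk a^k(1-a)^{m-k},\qquad \tau_k=\sum_{i\ge k}\mu_i,\qquad k_*=\max\{k:\tau_k\ge1\}.$$
Thus $\mu_k$ is the average number of sets $S$ with $N(S)=k$. Let $\Pi_0,\dots,\Pi_m$ be independent Poisson variables with means $\mu_0,\dots,\mu_m$, and let
$$W=\sum_{k=0}^m2^k\,\Pi_k.$$
Finally, put $h(y)=y\ln y-y+1$ and $\kappa=h(2)=2\ln2-1$.

### 3.3 Results

Our main theorem gives the law of $X$ up to a factor $1+o(1)$.

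**Theorem 1.**

*(i) For high thresholds, $X/F\to1$ in probability.*

*(ii) For low thresholds, $X$ and $W$ can be defined on the same probability space so that $X/W\to1$ in probability.*

The next theorem compares $X$ with its average by a single formula.

**Theorem 2.** *For every sequence of thresholds,*
$$\frac XF-\Phi\!\left(\frac{H-\kappa\lambda}{\sqrt{2\lambda}\,\ln2}\right)\longrightarrow0\quad\text{in probability}.$$
*Hence $X/F\to1$ in probability if and only if $(H-\kappa\lambda)/\sqrt\lambda\to+\infty$. In particular, fix $\epsilon>0$ and let*
$$\gamma_c=\log\frac{\kappa\,m}{\log m\,\ln n}.$$
*Then $X/F$ tends in probability to $1$ if $\gamma\ge\gamma_c+\epsilon$, and to $0$ if $\gamma\le\gamma_c-\epsilon$.*

The transition therefore involves at most one integer value of $\gamma$. When the argument of $\Phi$ stays bounded, $X$ is still concentrated, but around a proper fraction of its average. Below the transition, no deterministic sequence is equivalent to $X$.

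**Theorem 3.** *Suppose that $H/\lambda\to\beta\in[0,\kappa)$, and let $\zeta\in[1,2)$ satisfy $h(\zeta)=\beta$. There is $c>0$ such that $X\le e^{-c\lambda}F$ with high probability. Moreover:*

*(i) If $\beta>0$, the limit points of $\tau_{k_*}$ lie in $[1,\zeta]$. Along a subsequence where $\tau_{k_*}\to\nu$,*
$$2^{-k_*}X\longrightarrow\sum_{i\in\mathbb Z}2^iP_i\quad\text{in law},$$
*where the $P_i$ are independent Poisson variables of means $\nu(1-1/\zeta)\zeta^{-i}$.*

*(ii) If $\beta=0$, put $\sigma^2=\lambda(1-a)$. For every real $x$,*
$$\mathbb P\Big(\log_2X\le k_*+\frac{\sigma x}{\sqrt{2H}}\Big)\longrightarrow \exp(-e^{-x}).$$
*For fixed $\gamma$, one may replace $k_*$ by $\lambda+\sigma\big(\sqrt{2H}-\frac{\ln(4\pi H)}{2\sqrt{2H}}\big)$.*

For a fixed threshold, this gives with high probability
$$\log_2X=mp^\gamma+(1+o(1))\sqrt{2\gamma\,mp^\gamma(1-p^\gamma)\ln n}.$$
The growth rate per attribute is $2^{p^\gamma}$, which is strictly smaller than the rate $1+p^\gamma$ of the average.

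We now turn to the average itself.

**Theorem 4.**

*(i) For every sequence of thresholds,*
$$F=M(1+a)^m\left[\Phi\Big(\frac{\lambda-\log n}{\sqrt\lambda}\Big)+o(1)\right].$$
*Hence $F\sim M(1+a)^m$ if and only if $(\lambda-\log n)/\sqrt{\log n}\to+\infty$.*

*(ii) If $\gamma/\ln n\to\infty$ and $j$ is a positive integer nearest to $\log(n/\gamma)$, then*
$$F\sim\binom m{j-1}+\binom mj\,\mathbb P\big(\mathrm{Bin}(n,p^j)\ge\gamma\big).$$

Part (i) extends (1) from fixed thresholds up to $\gamma=\log m-\log\log n-O(1)$, and shows that it goes no further. Part (ii) is elementary. We include it because, by Theorem 1, it is also an equivalent of $X$. It covers the proportional thresholds $\lfloor rn\rfloor$ with $r\le p$, including those where $r$ is a power of $p$.

The last theorem measures what is saved by mining closed patterns.

**Theorem 5.** *For every sequence of thresholds, $C/F-e^{-\lambda}\to0$, and $Y/X-e^{-\lambda}\to0$ in probability. Hence $C\sim F$ if and only if $\gamma-\log m\to+\infty$.*

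## 4 Results with the attribute/value framework

In the second model of Lhote, Rioult and Soulet, every original attribute takes one of $t\ge2$ values and is encoded by $t$ boolean columns. The integer $t$ is fixed, and the values are independent and uniform. In this section, $m$ is the number of *original* attributes. We put $p=1/t$ and $a=p^{\gamma-1}$, and define $\lambda$, $\mu_k$, $\tau_k$, $k_*$ and $W$ from this value of $a$.

**Theorem 6.** *If $\gamma\ge2$, Theorems 1 to 5 hold in this model, with two changes. The value $\gamma_c$ is increased by $1$. In Theorem 4(ii), each coefficient $\binom mi$ becomes $\binom mi t^i$.*

The case $\gamma=1$ is excluded because every object contains exactly $2^m$ patterns, so that $Z$ is not random.

## 5 Open problems

1. What are the order and the limit law of $X/F-1$ above the transition?
2. Our constants depend on $p$. What happens in sparse databases, where $p\to0$?
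3. Where is the transition when the rows are produced by a Markov chain, or by the sources of Lhote (2010)?
4. When $\lambda\to\infty$, Theorem 5 only says that $Y/X\to0$. Does $Y/C\to1$ hold for all such thresholds?

## 6 Conclusion

For independent entries of fixed density and polynomially related dimensions, we have found the asymptotic law of the number of frequent patterns at every threshold where its average diverges. Above $\gamma_c$, the average predicts the size of the output of a mining algorithm. Below $\gamma_c$, it overestimates this size, and almost all frequent patterns come from a few groups of $\gamma$ objects with unusually many common attributes.

## A Proofs with the transactional framework

We begin with two lemmas on binomial variables and with the average. We then treat high thresholds, low thresholds and closed patterns, in this order.

The letters $c$ and $K$ denote positive constants that may change from line to line, and inequalities are claimed for large $n$. To prove a convergence, it suffices to prove it along a further subsequence of any subsequence. We may thus assume that quantities such as $\gamma$, $\lambda$, $\gamma/\ln n$ and $H/\lambda$ have limits in $[0,\infty]$. This also applies to Theorem 1(ii), which says that the infimum over all couplings of $\mathbb E\min(1,|X/W-1|)$ tends to $0$.

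We use three classical facts.

- A binomial variable $U$ has a median between $\lfloor\mathbb EU\rfloor$ and $\lceil\mathbb EU\rceil$ (Kaas & Buhrman, 1980).
- Chernoff's bound $\exp(-h(y)\mathbb EU)$ holds for $\mathbb P(U\ge y\,\mathbb EU)$ if $y\ge1$, and for $\mathbb P(U\le y\,\mathbb EU)$ if $y\le1$.
- Among the ordered pairs of $j$-subsets of an $r$-set, the proportion sharing $s$ elements is at most $\binom js(j/r)^s\le(j^2/r)^s$.

### A.1 Binomial estimates

Let $U\sim\mathrm{Bin}(r,b)$ with $b\le p$, and let $G(y)=\mathbb Ey^U=(1+(y-1)b)^r$. For an integer $k$ with $rb<k<r$, put
$$z=\frac{k(1-b)}{(r-k)b}>1,\qquad I=k\ln z-\ln G(z)=k\ln\frac k{rb}+(r-k)\ln\frac{r-k}{r-rb}.$$

**Lemma 1.** *We have*
$$\frac{c\,e^{-I}}{\sqrt{1+I}}\le\mathbb P(U\ge k)\le e^{-I},\qquad \mathbb P(U=k)\ge\frac{c\,e^{-I}}{\sqrt k}.$$
*If $k\le r/2$, then $I=rb\,h(k/(rb))+O(k^2/r)$. If $z$ is bounded, then $I\asymp rb(z-1)^2$. If $z\to1$, then*
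$$I\sim\tfrac12rb(1-b)(z-1)^2\sim\frac{(k-rb)^2}{2rb(1-b)}.$$

**Proof (Lemma 1).** The upper bound is Markov's inequality for $z^U$. The first lower bound follows from the inequality $\mathbb P(U\ge k)\ge1-\Phi(\sqrt{2I})$ of Zubkov and Serov (2013). The second follows from Stirling's formula. Expanding the last logarithm in the definition of $I$ gives the estimate for $k\le r/2$.

Let $\psi(x)=\ln G(e^x)$. Then $\psi'(\ln z)=k$, so
$$I=\int_0^{\ln z}x\psi''(x)\,dx,\qquad\psi''(x)=\frac{rb(1-b)e^x}{(1+(e^x-1)b)^2}.$$
The remaining estimates follow, using $z-1=(k-rb)/((r-k)b)$ and $r-k=r(1-b)/(1+(z-1)b)$. ∎

**Lemma 2.** *Let $(U,U')$ be a sum of $r$ independent copies of a pair of indicators. Suppose that each indicator has mean $b$ and that their product has mean at most $bx$, with $x\le p$. For $y\ge1$,*
$$\mathbb Ey^{U+U'}\le G(y)^2\exp\big(rb(y-1)^2x\big), \tag{3}$$
$$\mathbb Ey^{(U+U')/2}\le G(y)\exp\big(-rb(\sqrt y-1)^2(1-p)/y\big). \tag{4}$$
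*If $z$ is bounded, then*
$$\mathbb P(U\ge k,\ U'\ge k)\le\min\big(e^{-(2-Kx)I},\ e^{-(1+c)I}\big). \tag{5}$$

**Proof (Lemma 2).** One copy contributes to (3) a factor at most
$$1+2(y-1)b+(y-1)^2bx\le(1+(y-1)b)^2\big(1+(y-1)^2bx\big).$$
It contributes to (4) a factor at most
$$1+2(\sqrt y-1)b+(\sqrt y-1)^2bx=1+(y-1)b-(\sqrt y-1)^2b(1-x),$$
and $1+(y-1)b\le y$. For (5), take $y=z$ and apply Markov's inequality and Lemma 1. ∎

### A.2 The average

Let $X_j$ be the number of frequent patterns of size $j$. Put $\pi_j=\mathbb P(\mathrm{Bin}(n,p^j)\ge\gamma)$ and $w_j=\mathbb EX_j=\binom mj\pi_j$.

Share each frequent pattern equally among the $\gamma$-subsets of its support. Taking averages gives
$$w_j=M\binom mj a^j\ \mathbb E\binom{\gamma+V_j}\gamma^{-1},\qquad V_j\sim\mathrm{Bin}(n-\gamma,p^j). \tag{6}$$
We have $\mathbb EZ=\mathbb EW=M(1+a)^m$. With $J\sim\mathrm{Bin}(m,a/(1+a))$ independent of the $V_j$, it follows that
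$$\frac F{\mathbb EZ}=\mathbb E\left[\mathbf 1_{J\ge1}\binom{\gamma+V_J}\gamma^{-1}\right]. \tag{7}$$
In particular,
$$\frac{\mathbb E(Z-X)}{\mathbb EZ}\le\mathbb P(J=0)+n\,\mathbb Ep^J\le(n+1)e^{-(1-p)\lambda/2}. \tag{8}$$

**Proof (Theorem 4).** (i) If $\lambda\to0$, then $\mathbb P(J\ge1)\to0$ and the claim follows from (7).

Otherwise we may assume $\lambda\ge c$, so that $\gamma=O(\ln n)$. Let $\omega=(\log n)^{1/4}$. The expectation in (6) tends to $1$ uniformly for $j\ge\log n+\omega$, since $\mathbb EV_j\le p^\omega$. It tends to $0$ uniformly for $j\le\log n-\omega$, since $\mathbb EV_j\ge q^\omega/2$. Moreover,
$$\mathbb P(J\ge\log n\pm\omega)=\Phi\big((\lambda-\log n)/\sqrt\lambda\big)+o(1).$$
This follows from the central limit theorem when $\lambda\asymp\log n$, and from the inequalities of Markov and Chebyshev when $\lambda/\log n$ tends to $0$ or $\infty$. Now apply (7).

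(ii) For $i>j$ we have $np^i\le\gamma p^{(i-j)/2}$, so Chernoff's bound gives $\pi_i\le e^{-c\gamma(i-j)}$. Therefore
$$\sum_{i>j}w_i\le\binom m{j-1}\sum_{i>j}\big(m^2e^{-c\gamma}\big)^{i-j}=o\left(\binom m{j-1}\right).$$
For $1\le i<j$ we have $np^i\ge\gamma\sqrt q$, so $\pi_i\to1$ uniformly. If $j\ge2$, then $\sum_{1\le i<j}\binom mi\sim\binom m{j-1}$, because $j=O(\ln m)$. If $j=1$, then $\binom m{j-1}=1=o(F)$. In both cases,
$$\mathbb E\left|X-X_j-\binom m{j-1}\right|=o(F), \tag{9}$$
which implies (ii). ∎

### A.3 High thresholds

**Proof (Theorem 1(i)).** Let $\pi_{j,s}\le\pi_j$ be the probability that two given patterns of size $j$ sharing $s$ attributes are both frequent. Disjoint patterns have independent supports, so
$$\operatorname{Var}X_j\le\Delta_j:=\binom mj^2\sum_{s=1}^j\Big(\frac{j^2}m\Big)^s\pi_{j,s}.$$
For $s<j$, Lemma 2 applies to the two frequencies with $r=n$, $b=p^j$ and $x=p^{j-s}$. We use it with $k=\gamma$.

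*First case: $\gamma/\ln n\to\infty$.* Take $j$ as in Theorem 4(ii). By (9), it suffices to show that $\Delta_j=o(F^2)$.

If $j=1$, then $\Delta_1\le w_1\le F$. If $\pi_j\ge m^{-1/2}$, then $\Delta_j/w_j^2\le2j^2/(m\pi_j)\to0$.

There remains the case $j\ge2$ and $\pi_j<m^{-1/2}$. Then $np^j<\gamma\le pn$ and $z\le\sqrt q/(1-p)$. By (5) and Lemma 1, $\pi_{j,1}\le K\pi_j^{1+c}$. Also $F^2\ge w_{j-1}w_j\ge c\binom mj^2\pi_j/m$. Separating $s=1$ from $s\ge2$, we obtain
$$\Delta_j/F^2\le K\big(j^2\pi_j^c+j^4/m\big)\to0.$$

*Second case: $\gamma=O(\ln n)$.* Put $j_0=\lfloor\log(n/\gamma)\rfloor=\log n-O(\ln\ln n)$, and let $\mathcal J$ be the set of integers in $[j_0,\frac65\log n]$. We show that
$$\sum_{j\notin\mathcal J}w_j=o(F),\qquad \Delta_j\le F^2m^{-1/2}\quad(j\in\mathcal J). \tag{10}$$
Since $|\mathcal J|=O(\ln n)$, the standard deviation of $\sum_{j\in\mathcal J}X_j$ is then $o(F)$, and the result follows.

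We have $\pi_{j_0}\ge1/2$, so $F\ge\frac12\binom m{j_0}$ and the sizes below $j_0$ contribute $o(F)$. For $j\ge\log n$ we have $\mathbb P(V_j=0)\ge1/4$, and (6) gives
$$\tfrac14M\binom mj a^j\le w_j\le M\binom mj a^j. \tag{11}$$
The ratio of consecutive right-hand sides is at most $\lambda/(j+1)$, which is below $27/28$ for $j\ge\frac76\log n$. Hence the sizes above $\frac65\log n$ also contribute $o(F)$.

Now let $j\in\mathcal J$. Since $\binom mj\le2Fm^{j-j_0}$, the terms of $\Delta_j$ with $s\ge\frac12\log n$ sum to at most
$$F^2\,m^{(2/5-1/2+o(1))\log n}.$$
For $s<\frac12\log n$, we claim that $\pi_{j,s}\le K\gamma\pi_j^2$. If $np^j\ge\gamma$, this holds because $\pi_j\ge1/2$. Otherwise $zb\le\gamma/(n-\gamma)$, so
$$nb(z-1)^2x\le n(zb)^2q^s=O(\gamma^2/\sqrt n).$$
Then (3) with $y=z$ and Lemma 1 give $\pi_{j,s}\le2e^{-2I}\le K\gamma\pi_j^2$. These terms therefore sum to at most $K\gamma j^2w_j^2/m$, and (10) is proved. ∎

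For high thresholds, both $H/\lambda$ and $(H-\kappa\lambda)/\sqrt\lambda$ tend to $+\infty$. Indeed, if $\lambda\ge1$, then $\gamma\sim\log m$ and $H\asymp\ln^2n$. If $\lambda<1$, we use $H\ge\ln n$, which holds because Hypothesis 2 excludes $\gamma=n$. This proves the limit formula of Theorem 2 for high thresholds. It also shows that the thresholds of Theorem 3 are low.

### A.4 Low thresholds

Here $\gamma\le\log m$ and $H\sim\gamma\ln n$, and $F\sim\mathbb EZ$ by Theorem 4(i). We assume that $H/\lambda\to\beta\in[0,\infty]$. If $\beta>0$, then $\lambda=O(\ln^2n)$, whence
$$\gamma\sim\log m,\qquad H\asymp\ln^2n,\qquad \lambda^2/m\to0,\qquad\mathbb EZ\sim e^{H+\lambda}.$$
If $\beta<\infty$, then $\ln n=o(\lambda)$. This follows from the display when $\beta>0$, and from $H\ge\ln n$ when $\beta=0$.

From now on, $G$, $z$ and $I$ refer to $r=m$ and $b=a$, and $S,S'$ are sets of $\gamma$ rows. If $S$ and $S'$ are disjoint, then $N(S)$ and $N(S')$ are independent. If $|S\cap S'|=s\ge1$ and $d=\gamma-s\ge1$, Lemma 2 applies to them with $x=p^d$. The number of such ordered pairs is at most
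$$\min\big(M(\gamma n)^d,\ M^2(\gamma^2/n)^s\big). \tag{12}$$
We have $Hp^d\le(s+d)p^d\ln n\le(1+d)p^d\,s\ln n$. So for every constant $K$ there is a constant $D$ such that
$$\sum_{D<d<\gamma}(\gamma^2/n)^{\gamma-d}\exp(KHp^d)\le\sum_{s\ge1}(\gamma^2/\sqrt n)^s=O(\gamma^2/\sqrt n). \tag{13}$$

The next lemma locates the largest values of $N(S)$. For $v\ge1$, put $k(v)=\max\{k:\tau_k\ge v\}$, so that $k_*=k(1)$.

**Lemma 3.** *Let $\beta<\infty$, and let $\zeta\ge1$ satisfy $h(\zeta)=\beta$. Along any sequence $k\sim\zeta\lambda$, the ratios $\mu_{k+1}/\mu_k$ and $\tau_{k+1}/\tau_k$ tend to $1/\zeta$. For fixed $v$ and $k=k(v)$, we have $\lambda<k<m$ and*
$$k\sim\zeta\lambda,\qquad v\le\tau_k\le(\zeta+o(1))v,\qquad z\to\zeta,\qquad 1\le Me^{-I}=O(\sqrt H).$$

**Proof (Lemma 3).** The ratio
$$\frac{\mu_{k+1}}{\mu_k}=\frac{(m-k)a}{(k+1)(1-a)}=1-\frac{k+1-a-\lambda}{(k+1)(1-a)} \tag{14}$$
decreases with $k$. It tends to $1/\zeta$ when $k\sim\zeta\lambda$, because either $a\to0$ or $\zeta=1$. Hence $\tau_k/\mu_k\to\sum_{i\ge0}\zeta^{-i}$, by geometric domination if $\zeta>1$ and by Fatou's lemma if $\zeta=1$. This gives $\tau_{k+1}/\tau_k\to1/\zeta$.

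For fixed $y>\zeta$, we have $\tau_{\lceil y\lambda\rceil}\le e^{H-\lambda h(y)}\to0$. For $1<y<\zeta$, Lemma 1 gives $\tau_{\lceil y\lambda\rceil}=e^{H-\lambda h(y)+o(\lambda)}\to\infty$. Also $\tau_{\lfloor\lambda\rfloor}\ge M/2\to\infty$. Thus $k(v)\sim\zeta\lambda$.

The bounds on $\tau_{k(v)}$ follow from $\tau_{k(v)+1}<v$, and they force $k(v)>\lambda$. We have $k(v)<m$ because $\limsup\zeta a<1$. The ratio (14) equals $k/((k+1)z)$, so $z\to\zeta$. The last assertion follows from Lemma 1. ∎

Let $Z_k$ be the sum (2) restricted to the sets with $N(S)\le k$, and let $W_k=\sum_{i\le k}2^i\Pi_i$. Both have mean
$$E_k=\sum_{i\le k}2^i\mu_i=\mathbb EZ\cdot\mathbb P\Big(\mathrm{Bin}\big(m,\tfrac{2a}{1+a}\big)\le k\Big). \tag{15}$$

**Lemma 4.** *If $\kappa\le\beta\le\infty$ and $k\sim2\lambda$, the variances of $Z_k$ and $W_k$ are at most $2^kE_k+o(E_k^2)$.*

**Proof (Lemma 4).** We have $\operatorname{Var}W_k=\sum_{i\le k}4^i\mu_i\le2^kE_k$. The same quantity bounds the diagonal terms of $\operatorname{Var}Z_k$. It remains to treat the distinct intersecting sets.

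By Lemma 1,
$$E_k/2^k\ge\mu_k=e^{H-\kappa\lambda+o(\lambda)}. \tag{16}$$
Put $y=\min(2,z)$, which tends to $2$, and $B=(2/y)^kG(y)$. We claim that
$$MB\le K\sqrt\lambda\,E_k.$$
If $z\le2$, then $MB=2^kMe^{-I}\le K\sqrt k\,2^k\mu_k$. If $z>2$, then $k$ exceeds the mean of the binomial variable in (15), so $MB=\mathbb EZ\le2E_k$. This proves the claim.

The variable $\xi_S=2^{N(S)}\mathbf 1_{N(S)\le k}$ is at most $(2/y)^ky^{N(S)}$, and also at most $(2/\sqrt y)^ky^{N(S)/2}$. So (3) and (4) give
$$\mathbb E\,\xi_S\xi_{S'}\le\min\big(B^2e^{\lambda p^d},\ 2^kBe^{-c\lambda}\big).$$
We have $\lambda\le3H$. By (12) and (13), the pairs with $d>D$ contribute $O((MB)^2\gamma^2/\sqrt n)=o(E_k^2)$. By (12) and (16), those with $1\le d\le D$ contribute at most
$$D(\gamma n)^DMB\,2^ke^{-c\lambda}\le E_k^2\exp\big(-H+(\kappa-c)\lambda+o(H)\big).$$
This is $o(E_k^2)$, because $\kappa\lambda\le(1+o(1))H$. ∎

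For $\beta<\kappa$, we use the following form of Theorem 2 of Arratia, Goldstein and Gordon (1989). Let $(\eta_\alpha)$ be a finite family of indicators. Suppose that each $\eta_\alpha$ is independent of the family of those indexed outside a set $B_\alpha\ni\alpha$. Then the total variation distance between $(\eta_\alpha)$ and independent Poisson variables with the same means is at most $4(b_1+b_2)$, where
$$b_1=\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathbb E\eta_\alpha\,\mathbb E\eta_{\alpha'},\qquad b_2=\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb E\,\eta_\alpha\eta_{\alpha'}.$$

**Lemma 5.** *Let $\beta<\kappa$, fix $v\ge1$, and put $k=k(v)$. Let $Q_i$ be the number of sets $S$ with $N(S)=i$. The total variation distance between $(Q_i)_{i\ge k}$ and $(\Pi_i)_{i\ge k}$ tends to $0$.*

**Proof (Lemma 5).** Call $S$ *heavy* if $N(S)\ge k$. We index the indicators by the pairs $(S,i)$ with $i\ge k$. Two indices are neighbours when their sets intersect. In both cases below, $b_1\le\tau_k^2\gamma^2/n\to0$, and two distinct indices with the same set contribute nothing to $b_2$.

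*First case: $\gamma\to\infty$.* Take the indicators of the events $N(S)=i$. By (5), (12), (13) and $I\le H$,
$$b_2\le DM(\gamma n)^De^{-(1+c)I}+M^2e^{-2I}\,O(\gamma^2/\sqrt n).$$
This tends to $0$, since $Me^{-I}=O(\sqrt H)$ and $\ln n=o(H)$.

*Second case: $\gamma$ is constant.* Then $\beta=0$ and $u=z-1\to0$. For $T\subset S$ with $1\le s=|T|<\gamma$, put
$$R_T=\frac{\mathbb E[z^{N(S)}\mid\text{rows of }T]}{G(z)}=\frac{(1+up^{\gamma-s})^{N(T)}}{G(z)}.$$
Markov's inequality gives
$$\mathbb P(S\text{ heavy}\mid\text{rows of }T)\le e^{-I}R_T. \tag{17}$$
By convexity, $\rho_s=(q^s-1)/(q^\gamma-1)<s/\gamma$. Fix $\delta\in(0,1)$ such that $(1+\delta)\gamma\rho_s<(1-\delta)s$ for all $1\le s<\gamma$. Call $S$ *regular* if $R_T\le n^{(1-\delta)|T|}$ for all its nonempty proper subsets $T$.

The variable $R_T$ is a product of $m$ independent factors, one per column. Each factor is $1+O(u)$, has mean $1$, and has variance $u^2a^2(q^s-1)+O(u^3)$. By Lemmas 1 and 3,
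$$\tfrac12mu^2a^2(q^\gamma-1)\sim I\sim\gamma\ln n.$$
A second-order expansion of each factor therefore gives
$$\mathbb ER_T^{1+\delta}=n^{\delta(1+\delta)\gamma\rho_s+o(1)}.$$
By (17), the average number of heavy sets that are not regular is at most
$$Me^{-I}\sum_{s=1}^{\gamma-1}\binom\gamma s\,n^{-\delta(1-\delta)s+\delta(1+\delta)\gamma\rho_s+o(1)}\longrightarrow0.$$
We may thus use the indicators of the events "$N(S)=i$ and $S$ is regular", which depend only on the rows of $S$. This changes both laws by $o(1)$ in total variation.

Suppose that $S\cap S'=T$ has size $s$. Condition on the rows of $S$ and apply (17) to $S'$. The probability that both sets are heavy and regular is then at most $e^{-2I}n^{(1-\delta)s}$. By (12),
$$b_2\le(Me^{-I})^2\sum_{s\ge1}(\gamma^2n^{-\delta})^s\to0.\qquad∎$$

**Proof (Theorem 1(ii) and Theorem 2).** We distinguish three cases.

*Case $\beta>\kappa$.* Take $k=\lceil2\lambda+\lambda^{2/3}\rceil$. By (15), $E_k\sim\mathbb EZ\sim F$. By (16), $2^k=o(E_k)$. Lemma 4 shows that $Z_k/F$ and $W_k/F$ tend to $1$ in probability. The nonnegative variables $Z-Z_k$, $W-W_k$ and $Z-X$ have means $o(F)$. Hence $X/F$ and $W/F$ tend to $1$ in probability. The argument of $\Phi$ in Theorem 2 tends to $+\infty$, as required.

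*Case $\beta=\kappa$.* Here $\zeta=2$. Lemma 3 gives $\mu_{k_*}\asymp1$, and $2^{k_*+i}\mu_{k_*+i}\sim2^{k_*}\mu_{k_*}$ for every fixed $i\in\mathbb Z$. It follows that $2^{k_*}=o(E_{k_*})$ and $E_{k_*+i}\sim E_{k_*}$.

By Lemma 4, $Z_{k_*+i}/E_{k_*}\to1$ in probability for each fixed $i\ge0$. Moreover,
$$\mathbb P(Z\ne Z_{k_*+i})\le\tau_{k_*+i+1}\le2^{-i}+o(1).$$
Letting $i$ grow gives $Z/E_{k_*}\to1$ in probability. The same argument applies to $W$.

Since $H+\lambda\sim2\lambda\ln2$, we have $E_{k_*}\ge2^{k_*}=e^{o(\lambda)}\mathbb EZ$. So (8) gives $\mathbb E(Z-X)=o(E_{k_*})$. Thus $X/E_{k_*}$ and $X/W$ tend to $1$ in probability.

By (15) and the central limit theorem,
$$E_{k_*}/F=\Phi\big((k_*-2\lambda)/\sqrt{2\lambda}\big)+o(1).$$
Lemmas 1 and 3 give $\lambda h(k_*/\lambda)=H+O(\ln H)$. Since $h(2)=\kappa$ and $h'(2)=\ln2$, the mean value theorem yields
$$(\ln2+o(1))(k_*-2\lambda)=H-\kappa\lambda+o(\sqrt\lambda).$$
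This gives the formula of Theorem 2.

*Case $\beta<\kappa$.* Fix $v\ge v_0\ge1$. Write $Z=Z^-+Z^+$, where $Z^+$ is the contribution of the heavy sets, those with $N(S)\ge k(v)$. Split $W=W^-+W^+$ at the same index. By Lemma 5, there is a coupling under which $Z^+=W^+$ with high probability.

We first bound $Z^-$ and $W^-$. Fix $y\in(\zeta,2)$ and put $\eta=\ln2/\ln y>1$. The ratios (14) are at least $1/y$ for all indices up to $k(v)$. Hence
$$\mathbb EZ^-=\mathbb EW^-\le Kv\,2^{k(v)},$$
with $K$ independent of $v$. Lemma 3 also gives
$$v\le\tau_{k(v)}\le y^{k(v_0)-k(v)}\tau_{k(v_0)}\le2v_0\,y^{k(v_0)-k(v)},$$
so that $2^{k(v)}\le(2v_0/v)^\eta\,2^{k(v_0)}$. By Lemma 5, some set has $N(S)\ge k(v_0)$ with probability at least $1-e^{-v_0}-o(1)$. For $\epsilon>0$, Markov's inequality now gives
$$\limsup_n\mathbb P\Big(Z^+=0\ \text{ or }\ Z^->\epsilon\max_S2^{N(S)}\Big)\le e^{-v_0}+\frac{Kv}\epsilon\Big(\frac{2v_0}v\Big)^\eta. \tag{18}$$
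The same bound holds for $W$, with $\max_SN(S)$ replaced by $k_{\max}=\max\{i:\Pi_i>0\}$. The right side is arbitrarily small if we choose $v_0$ large and then $v$ large.

Next we show that heavy sets share few patterns. We have
$$p\,h(\zeta/p)=\beta+\zeta\ln q-(1-p)>\beta.$$
Choose $\zeta'\in(p,\zeta)$ with $p\,h(\zeta'/p)>\beta$. The probability that some $\gamma+1$ rows have at least $\zeta'\lambda$ common attributes is at most
$$nM\exp\big(-p\lambda h(\zeta'/p)\big)\to0.$$
So, with high probability, any two distinct sets $S,S'$ have at most $2^{\zeta'\lambda}$ patterns in common. If $Q$ is the number of heavy sets, Bonferroni's inequality gives
$$Z^+-Q^22^{\zeta'\lambda}-1\le X\le Z^++Z^-.$$
Here $\mathbb EQ\le2v$ and $2^{\zeta'\lambda}=o(2^{k(v)})$, while $Z^+\ge2^{k(v)}$ whenever $Z^+\neq0$. Together with (18) and the coupling, this shows that $|X/W-1|\le2\epsilon$ outside an event of arbitrarily small probability. Theorem 1(ii) follows.

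Finally, choose $y'$ with $\zeta<y'<\liminf2/(1+a)$. This is possible because either $a\to0$, or $\zeta=1$ and $a\le p$. With high probability no set has $N(S)>y'\lambda$, and then $X\le Z_{\lfloor y'\lambda\rfloor}$. By (15) and Chernoff's bound, this last variable has mean at most $e^{-2c\lambda}F$. Hence
$$X\le e^{-c\lambda}F\quad\text{with high probability}. \tag{19}$$
The argument of $\Phi$ tends to $-\infty$, so the formula of Theorem 2 holds in this case too.

*The value $\gamma_c$.* We have $\kappa\lambda=p^{\gamma-\gamma_c}\log m\,\ln n$. If $\gamma\le\gamma_c-\epsilon$, then $\kappa\lambda\ge q^\epsilon\gamma\ln n\ge q^\epsilon H$, so $\beta<\kappa$. If $\gamma\ge\gamma_c+\epsilon$ and the threshold is low, then $H\sim\log m\,\ln n\ge q^\epsilon\kappa\lambda$, so $\beta>\kappa$. High thresholds were treated in A.3. ∎

**Proof (Theorem 3).** The first assertion is (19). By Theorem 1(ii), it suffices to prove the limit laws for $W$.

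(i) Lemma 3 gives the bounds on $\tau_{k_*}$. It also gives $\mu_{k_*+i}\to\nu(1-1/\zeta)\zeta^{-i}$ for each fixed $i$. Fix $y\in(\zeta,2)$ and an integer $R$. The terms of $2^{-k_*}W$ with index below $k_*-R$ have total mean $O((y/2)^R)$. Those with index above $k_*+R$ all vanish, except with probability $O(\zeta^{-R})$. The same bounds hold for the limiting series. Let $n\to\infty$ and then $R\to\infty$.

(ii) Put $\theta=\sqrt{2H}/\sigma$, which tends to $0$. Lemmas 1 and 3 give $k_*-\lambda\sim\sigma\sqrt{2H}$, which is much larger than $1/\theta$. By (14), for each fixed $R$,
$$\ln(\mu_{k+1}/\mu_k)\sim-\theta\quad\text{uniformly for }|k-k_*|\le R/\theta.$$
The ratios decrease, so the terms beyond this range are dominated by a geometric series. Summing, we get $\tau_{k_*+\lfloor x/\theta\rfloor+1}\sim\mu_{k_*}e^{-x}/\theta$ for every fixed $x$, and $\tau_{k_*}\sim\mu_{k_*}/\theta$. Since $\tau_{k_*}\to1$,
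$$\mathbb P(k_{\max}\le k_*+x/\theta)=\exp\big(-\tau_{k_*+\lfloor x/\theta\rfloor+1}\big)\to\exp(-e^{-x}).$$
We have $2^{k_{\max}}\le W\le W^-+2^{k_{\max}}\sum_{i\ge k(v)}\Pi_i$. By (18) for $W$, the difference $\log_2W-k_{\max}$ is therefore bounded in probability. Since $\theta\to0$, the limit law follows.

For fixed $\gamma$, the parameter $a$ is constant. Cramér's moderate deviation theorem gives $\mathbb P(N(S)\ge\lambda+\sigma y)\sim1-\Phi(y)$ for $0\le y=O(\sqrt{\ln n})$. At
$$y=\sqrt{2H}+\frac{x-\frac12\ln(4\pi H)}{\sqrt{2H}},$$
we have $M(1-\Phi(y))\to e^{-x}$. This gives the explicit centring. ∎

### A.5 Closed patterns

**Proof (Theorem 5).** Given its own columns, a pattern of size $j$ and frequency $i$ is closed with probability $(1-p^i)^{m-j}$.

*First case: $\lambda\to0$.* For $i\ge\gamma$ this probability is at least $1-\lambda$. So $\mathbb E(X-Y)=o(F)$, and Theorem 1(i) gives the result.

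*Second case: the threshold is high and $\lambda\ge c$.* Then $\gamma\sim\log m$, and (10) holds. We first show that the patterns with size in $\mathcal J$ and frequency above $\gamma$ have average number $o(F)$.

For $U\sim\mathrm{Bin}(n,p^j)$,
$$(\gamma+1)\mathbb P(U>\gamma)\le\mathbb E[U\mathbf 1_{U>\gamma}]=np^j\,\mathbb P(\mathrm{Bin}(n-1,p^j)\ge\gamma)\le np^j\pi_j.$$
This settles the sizes with $np^j\le\sqrt\gamma$.

The other sizes $j\in\mathcal J$ lie below $j_1=\lceil\log n\rceil$, at distance $O(\ln\ln n)$ from it. For them, the expectation in (6) is at most $2^{-\gamma}+\mathbb E2^{-V_j}\le e^{-c\sqrt\gamma}$. Also
$$\binom mj a^j\le(K\ln n)^{j_1-j}\binom m{j_1}a^{j_1}.$$
By (11) at $j_1$, we get $w_j\le F\exp\big(O((\ln\ln n)^2)-c\sqrt\gamma\big)$. These sizes contribute $o(F)$ in total.

Let $Y_j'$ count the closed patterns of size $j$ and frequency exactly $\gamma$, and put $Y'=\sum_{j\in\mathcal J}Y'_j$. We have shown that $\mathbb E(Y-Y')=o(F)$. Since $(1-a)^{m-j}=e^{-\lambda}+o(1)$ uniformly on $\mathcal J$, we also have $\mathbb EY'=(e^{-\lambda}+o(1))F$.

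Take two disjoint patterns of size $j$, and condition on both having frequency $\gamma$. Their supports are independent and uniform, hence disjoint with probability $1-O(\gamma^2/n)$. When the supports are disjoint, the other $m-2j$ columns show that both patterns are closed with probability at most $(1-a)^{2(m-2j)}=e^{-2\lambda}+o(1)$. Thus, uniformly on $\mathcal J$,
$$\operatorname{Var}Y_j'\le\Delta_j+o(w_j^2).$$
By (10), the standard deviation of $Y'$ is $o(F)$. So $Y/F-e^{-\lambda}\to0$ in $L^1$, and Theorem 1(i) gives the result.

*Third case: the threshold is low.* Here $e^{-\lambda}\to0$. We now write the threshold as an argument of $X$, $Y$, $F$ and $C$. Let $g\ge\gamma$ be the largest low threshold. At both $g$ and $g+1$, the parameter $\lambda$ is of order $\log n$.

The second case gives $C(g+1)=o(F(g+1))=o(F(g))$. Theorem 4(i) gives $\binom ng=o(F(g))$. Distinct closed patterns have distinct supports, so
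$$C(\gamma)\le C(g+1)+\sum_{i\le g}\binom ni\le C(g+1)+2\binom ng=o(F(g)).$$
On the other hand, $F(\gamma)\ge F(g)$ and $X(\gamma)\ge X(g)$, and $X(g)/F(g)\to1$ in probability by Theorem 2. Hence $C(\gamma)/F(\gamma)\to0$, and $Y(\gamma)/X(\gamma)\to0$ in probability. ∎

## B Proofs with the attribute/value framework

**Proof (Theorem 6).** We check each property of the model that was used in Appendix A.

*Sets of rows.* Let $N(S)$ be the number of original attributes that are constant on $S$. Then (2) holds, and $N(S)\sim\mathrm{Bin}(m,a)$ with $a=p^{\gamma-1}\le p$. Disjoint sets are independent. If $S$ and $S'$ intersect and $|S'\setminus S|=d$, an attribute is constant on both with probability $ap^d$. For $\gamma+1$ rows, the law of $N$ is $\mathrm{Bin}(m,ap)$. These are the laws used in A.4.

*Regular sets.* The formula for $R_T$ in Lemma 5 is unchanged. In the two variance expressions, $q^s-1$ and $q^\gamma-1$ become $q^{s-1}-1$ and $q^{\gamma-1}-1$. The required inequality still holds:
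$$\rho_s=\frac{q^{s-1}-1}{q^{\gamma-1}-1}\le\frac{s-1}{\gamma-1}<\frac s\gamma.$$

*Patterns.* A pattern that can occur consists of $j$ original attributes with one value for each. There are $\binom mjt^j$ such patterns, and each has frequency $\mathrm{Bin}(n,p^j)$. Since $t^jp^{\gamma j}=a^j$, formulae (6), (7), (8) and (11) are unchanged. The ratio between the numbers of patterns of consecutive sizes is multiplied by the constant $t$, which affects none of the estimates leading to (9) and (10).

*Pairs of patterns.* Let $s$ count the original attributes shared by two patterns of size $j$, whatever their values. The proportion of pairs with a given $s$ is still at most $(j^2/m)^s$, and the supports are independent when $s=0$. A row contains both patterns with probability $p^{2j-s}$ or $0$. So Lemma 2 applies with the same $x$, and A.3 holds with $\pi_{j,s}$ defined as the maximum over such pairs. The bound $\Delta_1\le w_1$ becomes $\Delta_1\le tw_1$.

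*Closedness.* Given its own attributes, a pattern of size $j$ and frequency $i\ge1$ is closed with probability $(1-p^{i-1})^{m-j}$. This equals $(1-a)^{m-j}$ for $i=\gamma$, and is at least $1-\lambda$ for $i\ge\gamma$, as A.5 requires.

Finally, $\lambda=mp^{\gamma-1}$, which shifts $\gamma_c$ by $1$. ∎
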